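# The memory cost of recursive estimation when censored subjects are still at risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a lifetime with conditional density $f(t|x)$ given a covariate $X\in\mathbb R^d$ of known law. Subjects enter a system according to a stationary Poisson process of known rate $\lambda$. An observer starts with a head count and watches for a sufficiently long time $L$, seeing an identifier and $X$ at each entry, and only the identifier at each exit. About $n=\lambda L$ lifetimes are thus observed, censored by the present. We study recursive estimators whose state has expected length at most $M$ bits, where $M\gtrsim\log n$. We determine their minimax risk, up to constant factors, for every bounded linear functional of $f$. The model is any convex symmetric class of small bounded perturbations of a bounded density with finite second moment, supported on a compact window of positive ages around which that density is bounded below. Memory enters through a term $W^2/(LM)$, where $W$ is Fernique's Gaussian functional. We also prove a converse to Little's law: among integrands of at most linear growth, only $\alpha(X)+\beta T$ has an expectation estimable at the root-$n$ rate with $o(\lambda)$ bits. For $s$-Hölder conditional densities and a regular design, the pointwise risk is of order $n^{-2s/(2s+d+1)}+(\log(LM)/(LM))^{2s/(2s+1)}$. Attaining the unconstrained integrated risk requires order $\log n$ bits for every subject at risk.

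*Mathematics Subject Classification.* 62G07, 62N01, 62C20, 60G15, 60K25.

*Key words and phrases.* Censored data, Conditional density, Recursive estimators, Memory constraints, Little's law, Majorizing measures.

## 1. Introduction

This paper is about the memory needed to estimate a conditional lifetime density recursively from censored data. Under right censoring, a subject with covariate $X$, lifetime $T$ and censoring time $C$ is described by $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=\mathbb 1\{T\le C\}$. Non-recursive estimation of the conditional density $f(t|x)$ from such triples was studied, among others, by Brunel et al. (2007).

Recursive kernel estimators go back to Wolverton and Wagner (1969); see Hall and Patil (1994) and Mokkadem et al. (2009) for their efficiency. Khardani and Semmar (2014) adapted them to censored conditional densities. Slaoui and Khardani (2020) introduced general stepsizes and obtained the non-recursive rate $n^{-4/(d+5)}$. Their motivation was streams, such as Internet and telephone traffic, that are too fast to be stored. Recently, Musta and Patilea (2026) built one-pass estimators and anytime-valid bands for conditional hazards. Berg et al. (2024) survey estimation with limited memory.

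In this work on censored streams, each triple $(X,Y,\delta)$ arrives ready-made. A live stream, however, reports the opening of a connection and, later, its closing. A subject who entered at time $A$ has censoring time $C=L-A$ at the present time $L$, and the censored subjects are those who have not yet left. To form the triples, someone must remember these subjects, and their number is proportional to the speed $\lambda$ of the stream. Whether recursion removes the need for storage therefore depends on how much of the risk set can be forgotten.

Sometimes all of it can. By Little's law (Little, 1961), the mean lifetime can be read from the head count, and Kompella et al. (2009) use a related cancellation to measure network delays. Counts also carry information on the whole lifetime law (Brown, 1970; Goldenshluger, 2016). Alternatively, one can follow a sample of identifiers (Duffield and Grossglauser, 2001). We know of no result that gives the best possible use of $M$ bits in this problem.

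The closest sharp results concern two parties who hold the two coordinates of an i.i.d. sample. Ahlswede and Csiszár (1986) treated testing against independence, and Hadar et al. (2019) treated correlations. Liu (2021) proved that, with $k$ bits of one-way communication and unlimited data, an $s$-Hölder joint density of two scalar variables has pointwise risk of order $(\log k/k)^{2s/(2s+1)}$. These results concern particular targets, and their lower bounds compare with independent coordinates. In a live stream, entry and exit times are strongly dependent, cohorts overlap, and the head count obeys a conservation law.

Our first aim is to treat all linear functionals at once. For stationary Poisson arrivals, and under the assumptions of Section 3, Theorem 3.3 gives the minimax risk up to constants. An optimal estimator splits the functional into three parts: one is neglected, one is estimated by Little's law, and one is estimated by a sparse random sketch. The price of the sketch is a Gaussian functional introduced by Fernique (1976). Without covariates, it is equivalent to the expected supremum of a stationary Gaussian process.

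Our second aim is to draw the consequences. We show that Little's law is the only way to estimate a fixed expectation at the root-$n$ rate with $o(1)$ bits per subject at risk (Corollary 3.5). We also find the rates for the conditional density, including the logarithms (Theorem 3.6).

Section 2 describes the model and the estimators. Section 3 states the assumptions and results, Section 4 contains the proofs, and Section 5 concludes.

## 2. Presentation of estimates

Subjects enter at the points $A_i$ of a Poisson process of rate $\lambda$ on $\mathbb R$. They carry i.i.d. marks $(I_i,X_i,T_i)$. The covariate $X_i$ has law $P$ on $\mathbb R^d$, the lifetime $T_i>0$ has conditional density $f(\cdot|X_i)$, and the identifier $I_i$ is uniform on $[0,1]$ and independent of $(X_i,T_i)$. The stream shows the record $(\text{entry},I_i,X_i)$ at time $A_i$ and the record $(\text{exit},I_i)$ at time $B_i=A_i+T_i$. It is observed during $[0,L]$. We write $n=\lambda L$, and $Z_u$ for the number of subjects present at time $u$.

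**Definition 2.1.** A *recursive estimator* has a read-only random seed $U$, independent of the stream, and a state $S_u$, which is a finite binary string. The state $S_0$ is a function of $(U,Z_0)$. At each record and at each integer time, the state is replaced by a measurable function of the old state, the current time, the record if any, and $U$. The estimate is a function of $(U,S_L)$. The estimator *uses $M$ bits* under $f$ if $\mathbb E_f|S_u|\le M$ for all $u\in[0,L]$.

For a class $\mathcal C$ of conditional densities and a functional $\theta$, let
$$\mathcal R_M(\theta,\mathcal C)=\inf_{\widehat\theta}\sup_{f\in\mathcal C}\mathbb E_f\big(\widehat\theta-\theta(f)\big)^2,$$
where the infimum is over recursive estimators that use $M$ bits under every $f\in\mathcal C$. For functions of $(x,t)$, put $\langle\varphi,g\rangle=\iint\varphi g\,dt\,P(dx)$, with norm $\|\cdot\|$, and put $m(g)=\iint t\,g\,dt\,P(dx)$. Thus $m(f)=\mathbb E_fT$.

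The first estimator is Little's:
$$\widehat m=\frac1n\int_0^LZ_u\,du.\tag{2.1}$$
It starts at $LZ_0/n$. An entry at time $u$ adds $(L-u)/n$, and an exit at time $u$ subtracts $(L-u)/n$.

The second estimator targets $\langle\varphi,f\rangle=\mathbb E_f\varphi(X,T)$. Fix an age window $[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1$, and set $\tau=\lceil\tau_1\rceil+2$ and $L'=L-\tau$. Let $\mathcal V$ be the space of square integrable functions $\varphi(x,t)$ that vanish for $t\notin[-1,\tau_1+1]$. Put
$$\Omega=[0,1)\times\mathbb R^d,\qquad\mu=da\otimes P,\qquad\mathbb H=L^2([-1,\tau_1+2]),$$
and extend elements of $\mathbb H$ by zero. For $\varphi\in\mathcal V$, define
$$\widetilde\varphi(a,x)=\varphi(x,\cdot-a)\in\mathbb H.$$
This is the contribution of a subject with entry data $(a,x)$, as a function of the exit time. The map $\varphi\mapsto\widetilde\varphi$ is an isometry into $L^2(\mu;\mathbb H)$.

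Let $\psi(p)=p\sqrt{\log(e/p)}$, which is increasing on $(0,1]$. A *dictionary* is a finite family of sets $E_r\subset\Omega$, with $p_r=\mu(E_r)>0$, and nonzero vectors $v_r\in\mathbb H$. It represents the function $\Phi=\sum_r\mathbb 1_{E_r}v_r$ at *cost* $V=\sum_r\psi(p_r)\|v_r\|$. Given a dictionary with $\Phi$ close to $\widetilde\varphi$, set
$$\Lambda=\sum_r\frac{\|v_r\|}{\sqrt{\log(e/p_r)}},\qquad\pi_r=\frac{\|v_r\|}{\Lambda\sqrt{\log(e/p_r)}},\qquad D=\Big\lceil\frac{M\Lambda}{16\tau V}\Big\rceil.\tag{2.2}$$

For $0\le j<L'$ and $1\le k\le D$, the seed provides independent indices $r_{jk}$ with law $\pi$. The digits of $I_i$ provide independent variables $\varepsilon_{ijk}$, equal to $1$ and to $-1$ with probability $1/(2\lambda)$ each, and to $0$ otherwise. These can be recomputed when subject $i$ leaves.

The integer counters $N_{jk}$ start at zero at time $j$ and are erased at time $j+\tau$. When subject $i$ enters at a time $u\in[j,j+1)$, we update
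$$N_{jk}\leftarrow N_{jk}+\varepsilon_{ijk}\,\mathbb 1\{(u-j,X_i)\in E_{r_{jk}}\},\qquad k\le D.\tag{2.3}$$
The estimate $\widehat\theta_\varphi$ starts at zero. When subject $i$ leaves at time $u$, we update
$$\widehat\theta_\varphi\leftarrow\widehat\theta_\varphi+\frac1{L'D}\sum_{j,k}\frac{\varepsilon_{ijk}\,N_{jk}\,v_{r_{jk}}(u-j)}{\pi_{r_{jk}}},\tag{2.4}$$
where the sum is over the existing counters.

*Remark 2.2.*

- Given their number, the subjects who enter during $[0,L]$ form an i.i.d. right-censored sample. The censoring time $C=L-A$ is independent of $(X,T)$, as in the model of Slaoui and Khardani (2020).
- Counters with random signs come from Alon et al. (1999) and Charikar et al. (2004). What matters here is the choice of the dictionary and of the allocation (2.2). A counter attached to a small set is usually zero, so it costs much less than one bit on average.

## 3. Assumptions and main results

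**Definition 3.1.** For $\varphi\in\mathcal V$, let
$$W(\varphi)=\sup\mathbb E\,\big|\langle\widetilde\varphi(\omega),\xi\rangle\big|.$$
The supremum is over all joint laws of $(\omega,\xi)$ such that $\omega$ has law $\mu$ and $\xi$ is a standard Gaussian vector in some finite-dimensional subspace of $\mathbb H$.

Apart from the absolute value, this is Fernique's functional: the largest mean of a Gaussian process at a random index with prescribed law.

We use the following assumptions.

**A1:** The rate $\lambda\ge1$ and the law $P$ are known, $L\ge2\tau$ is an integer, and $M\ge C_1\log n$. Here $C_1$ is a large enough constant depending only on $\tau_1$ and on $C_0$ below.

**A2:** The density $f$ belongs to the class $\mathcal F$ of conditional densities with $f\le C_0$ and $\mathbb E_fT^2\le C_0$, where $C_0\ge3$ is fixed.

**A3:** The density $f_0\in\mathcal F$ satisfies $f_0(t|x)\ge c_0>0$ for $t\in[\tau_0/2,2\tau_1]$. Call a measurable function $g(x,t)$ *admissible* if it vanishes for $t\notin[\tau_0,\tau_1]$, if $|g|\le c_0/2$, and if $\int g(x,t)\,dt=0$ for all $x$. We require $f_0+g\in\mathcal F$ for every admissible $g$.

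**A4:** $\mathcal G$ is a nonempty convex symmetric set of admissible functions. The functional $\theta$ is linear on the span of $f_0$ and $\mathcal G$, and is bounded on $\mathcal G$.

**A5:** We have $d\ge1$, and $P$ has a density $f_X$ on $[0,1]^d$ that is bounded above and away from zero. For $s>0$, $\mathcal F^s$ is the set of $f\in\mathcal F$ whose $s$-Hölder norm on $\mathcal D=[0,1]^d\times[\tau_0,\tau_1]$ is at most $C_0$.

*Discussion of the assumptions.*

- The condition on $M$ in **A1** leaves room for a few running sums.
- For every window, $f_0(t|x)=e^{-t}$ satisfies **A3** with a small enough $c_0$.
- **A4** imposes no smoothness. The set $\mathcal G$ and the functional $\theta$ may depend on $(\lambda,L,M)$.
- In **A5**, let $k$ be the largest integer smaller than $s$. The Hölder norm is the largest of the sup norms of the derivatives of order at most $k$ and of the $(s-k)$-Hölder constants of those of order $k$. The norm of $e^{-t}$ is at most one.

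Unless stated otherwise, the constants $c$, $C$ and those implied by $\asymp$ depend only on $C_0,c_0,\tau_0,\tau_1$. We begin with the risk of the estimators of Section 2.

**Proposition 3.2** (Mean squared error). *Assume **A1**–**A2**, and let $\varphi\in\mathcal V$ and $\beta\in\mathbb R$. With a suitable dictionary and rounding, $\widehat\theta_\varphi+\beta\widehat m$ uses $M$ bits under every $f\in\mathcal F$, and*
$$\sup_{f\in\mathcal F}\mathbb E_f\big(\widehat\theta_\varphi+\beta\widehat m-\langle\varphi,f\rangle-\beta m(f)\big)^2\le C\Big(\frac{\|\varphi\|^2+\beta^2}n+\frac{W(\varphi)^2}{LM}\Big).$$

The main result says that no recursive estimator improves on this family by more than a constant factor.

**Theorem 3.3** (Minimax risk with $M$ bits). *Under **A1**–**A4**,*
$$\mathcal R_M(\theta,f_0+\mathcal G)^{1/2}\asymp\inf_{\varphi\in\mathcal V,\ \beta\in\mathbb R}\Big\{\sup_{g\in\mathcal G}\big|\theta(g)-\langle\varphi,g\rangle-\beta m(g)\big|+\frac{\|\varphi\|+|\beta|}{\sqrt n}+\frac{W(\varphi)}{\sqrt{LM}}\Big\}.\tag{3.1}$$
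*The constants do not depend on $\lambda,L,M,d,P,\mathcal G$ or $\theta$.*

Without its last term, (3.1) is the classical balance between bias and variance for linear functionals (Donoho and Liu, 1991). The last term is the whole effect of the memory constraint, and the coefficient $\beta$ does not appear in it. Without covariates this term is explicit.

**Proposition 3.4.** *Let $\varphi\in\mathcal V$ depend only on $t$. Put $G_\varphi(a)=\int\varphi(b-a)\,d\mathbb B(b)$, where $\mathbb B$ is a Brownian motion. Let $\mathcal N(\epsilon)$ be the covering number of $[0,1]$ for the distance $\|\varphi(\cdot-a)-\varphi(\cdot-a')\|$. Then, for a separable version of $G_\varphi$,*
$$W(\varphi)\asymp\mathbb E\sup_{0\le a\le1}|G_\varphi(a)|\asymp\|\varphi\|+\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon.$$

**Corollary 3.5** (Converse to Little's law). *Assume **A1**–**A2**. Let $\theta(f)=\mathbb E_f\phi(X,T)$, where $\phi(x,t)/(1+t)$ is bounded and measurable on $\mathbb R^d\times(0,\infty)$. The constants below may depend on $\phi$ and $P$.*

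1. *If $\phi(x,t)=\alpha(x)+\beta t$ almost everywhere, then $\mathcal R_M(\theta,\mathcal F)\le C/n$. In every other case,*
$$\mathcal R_M(\theta,\mathcal F)\ge c\Big(\frac1n+\frac1{LM}\Big).$$
2. *Assume also **A3**, and let $\mathcal G$ consist of all admissible functions. The bound $\mathcal R_M(\theta,f_0+\mathcal G)\le C(1/n+1/(LM))$ holds for all $(\lambda,L,M)$ as in **A1** if and only if $\phi=\alpha(x)+\beta t+\varphi$ almost everywhere on the window, for some $\alpha$, $\beta$ and some $\varphi\in\mathcal V$ with $W(\varphi)<\infty$.*
3. *For $0<t_0\le\tau_1$, the survival probability $\theta(f)=\mathbb P_f(T>t_0)$ satisfies $\mathcal R_M(\theta,\mathcal F)\asymp1/n+1/(LM)$.*

We now turn to the conditional density itself.

**Theorem 3.6** (Conditional density). *Assume **A1**, **A2** and **A5**. The constants below may also depend on $s$, $d$, the bounds on $f_X$, and the point $(x_0,t_0)$.*

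1. *If $(x_0,t_0)$ is interior to $\mathcal D$ and $\theta(f)=f(t_0|x_0)$, then*
$$\mathcal R_M(\theta,\mathcal F^s)\asymp n^{-\frac{2s}{2s+d+1}}+\Big(\frac{\log(LM)}{LM}\Big)^{\frac{2s}{2s+1}}.\tag{3.2}$$
2. *Every recursive estimator $\widehat f$ that uses $M$ bits on $\mathcal F^s$ satisfies*
$$\sup_{f\in\mathcal F^s}\mathbb E_f\int_{\mathcal D}(\widehat f-f)^2\ge c\Big\{n^{-\frac{2s}{2s+d+1}}+\Big(\frac{\log(LM)}{LM}\Big)^{\frac{2s}{2s+d+1}}\Big\}.\tag{3.3}$$
*This order is attained whenever $M\ge Cn^{(d+1)/(2s+d+1)}\log n$.*

*Remark 3.7.* The exponent of the second term in (3.2) does not depend on $d$. This term has the form of the one-way rate of Liu (2021), with $k=LM$. The condition for attaining (3.3) gives enough room to store the coefficients of the estimate.

**3.1. Computational cost.** The expected number of subjects at risk is $\lambda m(f)\asymp\lambda$. The table lists the order of memory at which the rate of an estimator with unlimited memory is reached. In the last three rows this order is necessary. It is sufficient as soon as the conditions on $M$ in **A1** and, for the last row, in Theorem 3.6(2) hold.

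| Target | Bits |
|---|---|
| Mean lifetime | $\log n$ suffice |
| Survival probability | $\lambda$ |
| Conditional density at one point | $\lambda\,n^{-d/(2s+d+1)}\log n$ |
| Conditional density on $\mathcal D$ | $\lambda\log n$ |

The last entry is the cost of keeping a record of $O(\log n)$ bits for every censored subject. In particular, for $s=2$, no recursion attains the integrated rate $n^{-4/(d+5)}$ in a live stream with memory of smaller order than this. Our results concern storage only, and we do not bound the time per update.

## 4. Proof

Throughout this section, for $\Gamma\in L^2(\mu;\mathbb H)$ we put
$$\|\Gamma\|_{\rm sg}=\sup_{\mu(E)>0}\frac{\|\int_E\Gamma\,d\mu\|}{\psi(\mu(E))}.$$
Let $\Delta=\min(1/2,\tau_0/4)$, $J=[\tau_0,\tau_1+2\Delta]$ and $Q=[0,2\Delta)\times\mathbb R^d\times J$. A point $(a,x,b)\in Q$ stands for an entry time, a covariate and an exit time. It satisfies $b-a\in[\tau_0/2,2\tau_1]$.

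Let $Q_j$ be the translate of $Q$ by $j\Delta$ in both time coordinates. For a function $\kappa$ on $Q$, let $\kappa_j$ be its translate, set to zero outside $Q_j$. Let $\nu$ be $\mu$ conditioned on $\{a<2\Delta\}$. We call $K\in L^2(\nu;\mathbb H)$ *$\sigma$-sub-Gaussian* if
$$\mathbb E_\nu e^{\langle v,K\rangle}\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb H.$$

Fix a recursive estimator. For a function $q(a,x,b)\ge0$, let $\mathbb Q_q$ be the law of $(U,S_L)$ when the points $(A_i,X_i,B_i)$ form a Poisson process with intensity $\lambda q\,da\,P(dx)\,db$. A conditional density $f$ corresponds to $q=f(b-a|x)$, and we then write $\mathbb Q_f$.

We use the following form of the majorizing measure theorem of Talagrand (1987). It is Corollary 1.2 of van Handel (2025), and builds on Liu (2025).

**Comparison theorem.** *Let $Y$ be a centered random vector in $\mathbb R^k$ with $\mathbb P(|\langle v,Y\rangle|>y)\le2e^{-y^2/2}$ for all unit vectors $v$ and all $y\ge0$. Then $Y$ can be coupled with a standard Gaussian vector $\xi$ so that $Y=C\,\mathbb E[\xi|Y]$, where $C$ is universal.*

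We first state four lemmas.

**Lemma 4.1.**

1. *If $\|\Gamma\|_{\rm sg}\le1$, then $\mu(\langle v,\Gamma\rangle>y)\le e^{1-y^2}$ for all unit $v$ and all $y>0$. Moreover, for any scalar function $|\rho|\le1$, the vector $\rho\Gamma-\mathbb E_\nu[\rho\Gamma]$ is $C$-sub-Gaussian.*
2. *If $(\omega,\xi)$ is as in Definition 3.1 and $\varsigma$ is any random sign, then $\Gamma(\omega)=\mathbb E[\varsigma\xi|\omega]$ satisfies $\|\Gamma\|_{\rm sg}\le2$.*
3. *We always have $\|\Gamma\|_{\rm sg}\le\sup_\omega\|\Gamma(\omega)\|$. If $g\in\mathcal V$, $|g|\le1$, and $g$ vanishes for $t$ outside an interval of length $h\le1$, then $\|\widetilde g\|_{\rm sg}^2\le h/\log(e/h)$.*

**Lemma 4.2.** *For $\varphi\in\mathcal V$ and $\epsilon>0$, there is a dictionary with $\|\Phi-\widetilde\varphi\|\le\epsilon$, $\|\Phi\|\le\|\varphi\|$ and $V\le CW(\varphi)$.*

The next two lemmas hold for every window. In place of **A1**, they need only $\lambda,L,M\ge1$.

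**Lemma 4.3.** *Let $\mathcal J$ be the set of even integers or the set of odd integers. Let $\kappa$ be a function on $Q$ with $|\kappa|\le c_0/2$ and $\int_J\kappa(a,x,b)\,db=0$. Suppose that $\kappa=K_1+K_2$ in $L^2(\nu;\mathbb H)$, where $\mathbb E_\nu\|K_1\|^2\le\sigma_1^2$ and $K_2$ is $\sigma_2$-sub-Gaussian.*

*Let $q\ge0$ satisfy $q\ge c_0/2$ on $Q_j$ for all $j\in\mathcal J$. Suppose that $q+\sum_{j\in\mathcal J}\kappa_j=f(b-a|x)$ almost everywhere, for some $f\in\mathcal F$ under which the estimator uses $M$ bits. Then*
$$\mathrm{KL}(\mathbb Q_f\|\mathbb Q_q)\le C(n\sigma_1^2+LM\sigma_2^2).$$

Call an admissible function $g$ *invisible* if
$$|m(g)|\le n^{-1/2}\quad\text{and}\quad\widetilde g=\Gamma_1+\Gamma_2,\quad\text{with }\|\Gamma_1\|\le n^{-1/2},\ \ \|\Gamma_2\|_{\rm sg}\le(LM)^{-1/2}.\tag{4.1}$$

**Lemma 4.4.** *Under **A3**, there is $\eta\in(0,1]$, depending only on $c_0,\tau_0,\tau_1$, such that for every invisible $g$ and every linear $\theta$,*
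$$\mathcal R_M(\theta,\{f_0,f_0+\eta g\})\ge\eta^2\theta(g)^2/16.$$

**4.1. Proof of Lemma 4.1.** For part 1, let $E=\{\langle v,\Gamma\rangle>y\}$ and $p=\mu(E)$. Then $py\le\psi(p)$, that is, $p\le e^{1-y^2}$. Since $\nu\le\mu/(2\Delta)$, we get $\nu(|\langle v,\rho\Gamma\rangle|>y)\le Ce^{-y^2}$. After centering, such a tail bound gives the stated bound on the Laplace transform.

For part 2, let $N$ be a centered normal variable with variance at most one, and let $E$ be an event of probability $p$. Jensen's inequality gives $e^{z\mathbb E[|N|\,|E]}\le2e^{z^2/2}/p$ for $z>0$. Hence $\mathbb E[|N|\mathbb 1_E]\le p\sqrt{2\log(2/p)}\le2\psi(p)$. Apply this to $N=\langle v,\xi\rangle$ for unit $v$.

The first claim of part 3 follows from $\psi(p)\ge p$. For the second, let $v=\int_E\widetilde g\,d\mu$ and $p=\mu(E)$. Then $\int|v|\le hp$ and $\sup|v|\le\min(p,h)$, so $\|v\|^2\le hp\min(p,h)$. Since $p\log(e/p)$ is increasing and $\log(e/p)$ is decreasing, we have $\min(p,h)\le p\log(e/p)/\log(e/h)$. This gives $\|v\|^2\le\psi(p)^2h/\log(e/h)$. ∎

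**4.2. Proof of Lemma 4.2.** Choose a finite partition of $\Omega$, with cells of positive measure, such that the conditional expectation $\Phi$ of $\widetilde\varphi$ given the partition is within $\epsilon$ of $\widetilde\varphi$. Then $\|\Phi\|\le\|\varphi\|$. Let $\mathbb H'$ be the span of the values of $\Phi$.

Consider the finite-dimensional space of $\mathbb H'$-valued functions that are constant on cells. On it, the least cost of a representing dictionary, with each $E_r$ a union of cells and each $v_r\in\mathbb H'$, is a norm. Its dual norm is $\max_E\|\int_E\Gamma d\mu\|/\psi(\mu(E))$, where $E$ ranges over unions of cells. So the least cost of $\Phi$ is $V=\langle\Phi,\Gamma\rangle$ for some $\Gamma$ of dual norm at most one. As $\Gamma$ is constant on cells, $V=\langle\widetilde\varphi,\Gamma\rangle$.

The level sets of $\langle v,\Gamma\rangle$ are unions of cells, so the tail bound of Lemma 4.1(1) holds for $\Gamma$. Let $\omega\sim\mu$, and let $\varsigma$ be an independent fair sign. Since $\min(1,2e^{1-4y^2})\le2e^{-y^2/2}$, the comparison theorem applies to $Y=\varsigma\Gamma(\omega)/2$ in $\mathbb H'$.

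Take the resulting $\xi$ conditionally independent of $(\omega,\varsigma)$ given $Y$. Then $\varsigma\Gamma(\omega)=2C\,\mathbb E[\xi|\omega,\varsigma]$, and
$$V=2C\,\mathbb E\big[\varsigma\langle\widetilde\varphi(\omega),\xi\rangle\big]\le2C\,W(\varphi).\qquad∎$$

**4.3. Proof of Lemma 4.3.** The sets $Q_j$, $j\in\mathcal J$, are disjoint. Under both laws, write the process as a superposition of independent Poisson processes:

- a *background*, with density $q-\frac{c_0}2\sum_{j\in\mathcal J}\mathbb 1_{Q_j}$;
- one *block* on each $Q_j$, $j\in\mathcal J$, with density $c_0/2$ under $q$ and $c_0/2+\kappa_j$ under $f$.

Only blocks with $-(\tau_1+2\Delta)<j\Delta<L$ affect $S_L$. Number them $l=1,\dots,l^*$ in time order, so that $l^*\le CL$. Their entry intervals $[u_{l-1},u_l)$ are adjacent, with $u_0<0$ and $u_{l^*}\ge L$. All exits of block $l$ occur after $u_l$, because $\tau_0>2\Delta$.

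Since $\int_J\kappa\,db=0$, the size $n_l$ of block $l$ has the same Poisson law in both cases, with mean at most $C\lambda$. List the subjects of the block in random order. Let $\omega_l=(\omega_{li})_i$ be their entry data and $b_l=(b_{li})_i$ their exit times, translated back to $Q$. Given $n_l$, the pairs $(\omega_{li},b_{li})$ are i.i.d., and $\omega_{li}\sim\nu$ in both cases. Let $\mathsf u$ be the uniform law on $J$. Given $\omega_{li}$, the density of $b_{li}$ with respect to $\mathsf u$ is $1$ under $q$ and $1+(2/c_0)\kappa(\omega_{li},\cdot)$ under $f$.

Let $\mathcal H_1$ consist of $U$, the background with its identifiers, and the size and ordered identifier list of every block. Its law is the same in both cases. Put $\Pi_l=S_{u_l\wedge L}$ if $u_l\ge0$, and let $\Pi_l$ be the empty string otherwise. Set
$$\mathcal H_{l+1}=(\mathcal H_l,\Pi_l,b_l).$$

The pair $(\mathcal H_l,\omega_l)$ determines all records in $[u_{l-1},u_l]$. For the first $l$ with $u_l\ge0$, it also determines $Z_0$. Hence $\Pi_l$ is a function of $(\mathcal H_l,\omega_l)$, and this function is the same under both laws. Moreover, given $\mathcal H_l$, the pairs of block $l$ are still i.i.d. as described above.

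It follows that the conditional law of $\Pi_l$ given $\mathcal H_l$ is the same in both cases. Under $q$, the conditional law of $b_l$ given $(\mathcal H_l,\Pi_l)$ is $\mathsf u^{\otimes n_l}$. Since $\mathcal H_{l^*+1}$ contains $(U,S_L)$, the chain rule gives
$$\mathrm{KL}(\mathbb Q_f\|\mathbb Q_q)\le\sum_l\mathbb E_f\,\mathrm{KL}\big(\mathcal L_f(b_l|\mathcal H_l,\Pi_l)\,\big\|\,\mathsf u^{\otimes n_l}\big).\tag{4.2}$$

We bound each term by the single-letter argument of Ahlswede and Csiszár (1986), working under $f$. Apply the chain rule over $i$. In the $i$th term, condition further on $(\omega_{li'})_{i'<i}$, which by convexity can only increase the expected divergence.

Let $\nu_{li}$ be the law of $\omega_{li}$ given $(\mathcal H_l,\Pi_l,(\omega_{li'})_{i'<i})$. Given these variables, the earlier exit times $(b_{li'})_{i'<i}$ are independent of $(\omega_{li},b_{li})$. So the conditional density of $b_{li}$ is $1+(2/c_0)\int\kappa\,d\nu_{li}$. Bounding KL by $\chi^2$, the $l$th term of (4.2) is at most
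$$C\,\mathbb E_f\sum_{i\le n_l}\Big\|\int\kappa\,d\nu_{li}\Big\|^2.$$

The variational formula for relative entropy gives $\langle v,\int K_2\,d\nu_{li}\rangle\le\mathrm{KL}(\nu_{li}\|\nu)+\sigma_2^2\|v\|^2/2$. Optimizing over $v$, we obtain
$$\Big\|\int\kappa\,d\nu_{li}\Big\|^2\le2\int\|K_1\|^2d\nu_{li}+4\sigma_2^2\,\mathrm{KL}(\nu_{li}\|\nu).$$
The expected sum over $i$ of the first terms is at most $C\lambda\sigma_1^2$. For the second terms, the chain rule for mutual information gives
$$\mathbb E_f\sum_{i\le n_l}\mathrm{KL}(\nu_{li}\|\nu)=I(\omega_l;\Pi_l|\mathcal H_l)\le\mathrm{Ent}(\Pi_l)\le(2M+1)\log2.$$
The last inequality holds because $z\mapsto2^{-2|z|-1}$ is a probability on binary strings. Summing over the $l^*\le CL$ blocks proves the lemma. ∎

**4.4. Proof of Lemma 4.4.** Cutting $g(x,b-a)$ sharply into blocks would change the law of the exit times within each block, and Lemma 4.3 would then give too weak a bound. We use overlapping blocks and a correction term instead.

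Put $\bar g(t)=\int g(x,t)P(dx)$ and $\Psi_0(t)=\int_{-\infty}^t\bar g$. The function $\Psi_0$ is supported in the window, and $\int\Psi_0=-m(g)$. Fix a $C^1$ probability density $\chi$ supported in the window, and let $\Psi=\Psi_0+m(g)\chi$. Then $\int\Psi=0$.

We have $\int\widetilde g\,d\mu=\Psi_0-\Psi_0(\cdot-1)$, and by (4.1) this has norm at most $n^{-1/2}+(LM)^{-1/2}$. On the window, $\Psi_0$ is the sum of $\tau$ translates of this difference. Therefore
$$\|\Psi\|\le C\big(n^{-1/2}+(LM)^{-1/2}\big).\tag{4.3}$$

Let $\rho(a)=\min(a,2\Delta-a)/\Delta$ on $[0,2\Delta]$, with $\rho=0$ elsewhere. Define
$$\kappa(a,x,b)=\rho(a)\,g(x,b-a)-\rho'(a)\,\Psi(b-a).$$
This function is supported in $Q$, is bounded by $C$, and satisfies $\int_J\kappa\,db=0$. The translates $\rho(\cdot-j\Delta)$ sum to one, so their derivatives sum to zero. Hence
$$\sum_{j\in\mathbb Z}\kappa_j(a,x,b)=g(x,b-a)\quad\text{almost everywhere}.\tag{4.4}$$
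Integration by parts in $a$ gives
$$\iint\kappa\,da\,dP=\int\rho(a)\,(\bar g-\Psi')(b-a)\,da=-m(g)\int\rho(a)\chi'(b-a)\,da.$$
Thus $\|\mathbb E_\nu\kappa\|\le Cn^{-1/2}$. Only a change in the mean lifetime remains visible in the exit times of a block.

Write $\kappa=K_1'+K_2'$, where $K_i'$ contains $\rho\Gamma_i$. The term $-\rho'(a)\Psi(\cdot-a)$ goes to $K_1'$ if $n\le LM$, and to $K_2'$ otherwise. Put
$$K_2=K_2'-\mathbb E_\nu K_2',\qquad K_1=K_1'-\mathbb E_\nu K_1'+\mathbb E_\nu\kappa.$$
Then $\kappa=K_1+K_2$. By (4.1), (4.3) and Lemma 4.1, we have $\mathbb E_\nu\|K_1\|^2\le C/n$, and $K_2$ is $C(LM)^{-1/2}$-sub-Gaussian.

Choose $\eta$ with $\eta|\kappa|\le c_0/2$, and let $q=f_0(b-a|x)+\eta\sum_{j\text{ even}}\kappa_j$. Then $q\ge0$, and $q\ge c_0/2$ on every $Q_j$. By (4.4),
$$f_0=q-\eta\sum_{j\text{ even}}\kappa_j,\qquad f_0+\eta g=q+\eta\sum_{j\text{ odd}}\kappa_j.$$
Two applications of Lemma 4.3 show that $\mathrm{KL}(\mathbb Q_{f_0}\|\mathbb Q_q)$ and $\mathrm{KL}(\mathbb Q_{f_0+\eta g}\|\mathbb Q_q)$ are at most $C\eta^2$. No memory bound under $q$ is needed.

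For small $\eta$, Pinsker's inequality and the triangle inequality show that $\mathbb Q_{f_0}$ and $\mathbb Q_{f_0+\eta g}$ are within $1/2$ in total variation. Le Cam's two-point inequality finishes the proof. ∎

**4.5. Proof of Proposition 3.2.** We have $n\widehat m=\sum_i|[A_i,B_i]\cap[0,L]|$. Also $\int|[a,a+t]\cap[0,L]|\,da=tL$, and the integrand is at most $t$. Campbell's formulas give
$$\mathbb E_f\widehat m=m(f),\qquad\mathrm{Var}_f(\widehat m)\le\mathbb E_fT^2/n.$$

For $\widehat\theta_\varphi$ we may assume that $\varphi\ne0$ and $W(\varphi)<\infty$. Take the dictionary of Lemma 4.2 with $\epsilon=\|\varphi\|/\sqrt n$.

*Mean and variance.* By (2.3) and (2.4), $\widehat\theta_\varphi=(L'D)^{-1}\sum_{j,k}\Theta_{jk}/\pi_{r_{jk}}$. Here, with $r=r_{jk}$,
$$\Theta_{jk}=\sum_{i,i'}\varepsilon_{ijk}\varepsilon_{i'jk}\,y_i\,z_{i'}\,\mathbb 1\{A_i<B_{i'}\},\qquad y_i=\mathbb 1\{(A_i-j,X_i)\in E_r\},\quad z_i=v_r(B_i-j).$$
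The variables $\varepsilon_{ijk}$ are independent and symmetric, with second and fourth moments equal to $1/\lambda$. Averaging over them, and using $2|y_iz_iy_{i'}z_{i'}|\le y_i^2z_{i'}^2+y_{i'}^2z_i^2$, gives
$$\mathbb E_\varepsilon\Theta_{jk}=\frac1\lambda\sum_iy_iz_i,\qquad\mathbb E_\varepsilon\Theta_{jk}^2\le\frac1\lambda\sum_iy_i^2z_i^2+\frac3{\lambda^2}\sum_{i\ne i'}y_i^2z_{i'}^2.$$
Exits have intensity $\lambda$, and $f\le C_0$. Mecke's formula therefore yields
$$\mathbb E_f[\Theta_{jk}^2\,|\,r_{jk}=r]\le(C_0+3)\,p_r\|v_r\|^2.$$

Condition on all the points $(A_i,X_i,B_i)$. The terms indexed by $(j,k)$ are then independent. By (2.2), the expected conditional variance of $\widehat\theta_\varphi$ is at most
$$\frac C{L'D}\sum_r\frac{p_r\|v_r\|^2}{\pi_r}=\frac{C\Lambda V}{L'D}\le\frac{CV^2}{LM}\le\frac{CW(\varphi)^2}{LM}.\tag{4.5}$$
The conditional mean is
$$\frac1{\lambda L'}\sum_{0\le A_i<L'}\Phi(A_i-\lfloor A_i\rfloor,X_i)(B_i-\lfloor A_i\rfloor).$$
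By Campbell's formulas, its variance is at most $C_0\|\Phi\|^2/(\lambda L')\le C\|\varphi\|^2/n$. Since $\int f^2dt\le C_0$, its expectation differs from $\langle\varphi,f\rangle$ by at most $\sqrt{C_0}\,\epsilon$. This proves the risk bound before rounding.

*Storage of the counters.* Define a probability on $\mathbb Z$ by $w_p(0)=1-p/2$ and $w_p(z)=p\,2^{-|z|-2}$ for $z\ne0$. It satisfies
$$\log_2(1/w_p(z))\le p+|z|\,(3+\log_2(1/p)).$$
Store the vector $(N_{jk})_{k\le D}$ in the Shannon prefix code for $\bigotimes_kw_{p_{r_{jk}}}$, a code which the seed determines. At all times, $\mathbb E[|N_{jk}|\,|\,r_{jk}=r]\le p_r$. The expected code length is thus at most
$$1+4D\sum_r\pi_rp_r\log(e/p_r)=1+4DV/\Lambda\le5+M/(4\tau),$$
where we used $V/\Lambda=\sum_r\pi_rp_r\log(e/p_r)\le1$. At most $\tau$ such vectors exist at any time.

*Storage of the running sums.* Put $\varrho=\|\varphi\|/\sqrt n+W(\varphi)/\sqrt{LM}$. Round each increment of $\widehat\theta_\varphi$ to a multiple of $\varrho/n$. Round the initial value and each increment of $\widehat m$ to a multiple of $n^{-2}$. The number of records has second moment $O(n^2)$, so the risk bound is preserved.

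The computation of the mean and variance applies at any intermediate time, with the $z_i$ of future exits replaced by zero. It shows that the expected absolute value of $\widehat\theta_\varphi$ is always at most $C(\|\varphi\|+\varrho)\le C\sqrt n\varrho$. That of $\widehat m$ is always at most $C$. Both sums are therefore stored as integers of expected size $O(n^2)$. By Jensen's inequality, a prefix code stores them in $C\log n$ expected bits.

The total expected length is at most $M/4+5\tau+C\log n$, which is at most $M$ by **A1**. ∎

**4.6. Proof of Theorem 3.3.** For the upper bound, apply Proposition 3.2 to the estimator
$$\theta(f_0)+\big(\widehat\theta_\varphi-\langle\varphi,f_0\rangle\big)+\beta\big(\widehat m-m(f_0)\big).$$

For the lower bound we use a modulus of continuity, in the spirit of Donoho and Liu (1991). Let
$$\varpi=\sup\{\theta(g):g\in\mathcal G\text{ invisible}\}\in[0,\infty).$$
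Since $\eta g\in\mathcal G$ whenever $g\in\mathcal G$, Lemma 4.4 gives $\mathcal R_M(\theta,f_0+\mathcal G)\ge c\varpi^2$. It remains to show that the right side of (3.1) is at most $C\varpi$.

Let $\mathbb H_0=L^2([0,\tau_1+1])\subset\mathbb H$. In the space $\mathbb R^2\times L^2(\mu;\mathbb H_0)$, consider the convex set $\{(\theta(g),m(g),\widetilde g):g\in\mathcal G\}$ and the convex set
$$(\varpi,\infty)\times[-n^{-1/2},n^{-1/2}]\times\big\{\Gamma_1+\Gamma_2:\|\Gamma_1\|\le n^{-1/2},\ \|\Gamma_2\|_{\rm sg}\le(LM)^{-1/2}\big\}.$$
They are disjoint, and the second has nonempty interior. By the Hahn–Banach theorem, there is a nonzero triple $(\gamma,\beta,\Phi)$ such that
$$\gamma\theta(g)-\beta m(g)-\langle\Phi,\widetilde g\rangle\le\gamma y-\beta z-\langle\Phi,\Gamma\rangle$$
for all $g\in\mathcal G$ and all $(y,z,\Gamma)$ in the second set.

Letting $y\to\infty$ shows that $\gamma\ge0$. If $\gamma=0$, taking $g=0$ forces $\beta=0$ and $\Phi=0$, which is excluded. We may thus take $\gamma=1$. Put $\|\Phi\|_*=\sup\{\langle\Phi,\Gamma\rangle:\Gamma\in L^2(\mu;\mathbb H_0),\ \|\Gamma\|_{\rm sg}\le1\}$. Optimizing over $(y,z,\Gamma)$ and using the symmetry of $\mathcal G$, we get
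$$\sup_{g\in\mathcal G}\big|\theta(g)-\beta m(g)-\langle\Phi,\widetilde g\rangle\big|+\frac{|\beta|+\|\Phi\|}{\sqrt n}+\frac{\|\Phi\|_*}{\sqrt{LM}}\le\varpi.\tag{4.6}$$

View $\Phi$ as a function of $(a,x,b)$, extended by zero, and set
$$\varphi(x,t)=\int_0^1\Phi(a,x,a+t)\,da.$$
Then $\varphi\in\mathcal V$, $\|\varphi\|\le\|\Phi\|$ and $\langle\varphi,g\rangle=\langle\Phi,\widetilde g\rangle$.

To bound $W(\varphi)$, fix $(\omega,\xi)$ as in Definition 3.1. Let $\varsigma$ be the sign of $\langle\widetilde\varphi(\omega),\xi\rangle$, and let $\Gamma=\mathbb E[\varsigma\xi|\omega]$, extended by zero. For $a\in[0,1)$ we have $\varphi(x,b-a)=\int_{-1}^1\Phi(a+z,x,b+z)\,dz$. Hence
$$\mathbb E|\langle\widetilde\varphi(\omega),\xi\rangle|=\langle\widetilde\varphi,\Gamma\rangle=\int_{-1}^1\langle\Phi,\Gamma^z\rangle\,dz,$$
where $\Gamma^z(a,x,b)=\Gamma(a-z,x,b-z)$, restricted to $a\in[0,1)$ and $b\in[0,\tau_1+1]$. Since $\psi$ is increasing, Lemma 4.1(2) gives $\|\Gamma^z\|_{\rm sg}\le\|\Gamma\|_{\rm sg}\le2$.

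Thus $W(\varphi)\le4\|\Phi\|_*$. By (4.6), the right side of (3.1) is at most $4\varpi$. ∎

**4.7. Proof of Proposition 3.4.** A standard Gaussian vector $\xi$ in a subspace of $\mathbb H$ has the law of a projection of white noise. By Jensen's inequality and the continuity of $a\mapsto\varphi(\cdot-a)$,
$$\mathbb E\sup_{0\le a\le1}|\langle\varphi(\cdot-a),\xi\rangle|\le\mathbb E\sup_{[0,1]}|G_\varphi|.\tag{4.7}$$
Hence $W(\varphi)\le\mathbb E\sup_{[0,1]}|G_\varphi|$.

For the converse, glue the ends of $[-1,\tau_1+2]$ to form a circle $\mathbb T$. Then $G_\varphi$ extends from $[0,1]$ to a stationary process on $\mathbb T$. Let $\xi$ be standard Gaussian in the space of trigonometric polynomials of degree at most $k$. The process $G_k(a)=\langle\varphi(\cdot-a),\xi\rangle$ is continuous and stationary on $\mathbb T$.

Let $a^*$ be the first maximizer of $|G_k|$ after an independent uniform point of $\mathbb T$. By rotation invariance, $a^*$ is uniform on $\mathbb T$ and independent of $\max|G_k|$. Put $a=a^*$ if $a^*\in[0,1)$, and otherwise draw $a$ uniformly from $[0,1)$. Then $a$ is uniform on $[0,1)$, and so
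$$W(\varphi)\ge\mathbb E|G_k(a)|\ge(\tau_1+3)^{-1}\,\mathbb E\max_{\mathbb T}|G_k|.$$
Letting $k\to\infty$ on finite subsets of $\mathbb T$ gives $W(\varphi)\ge c\,\mathbb E\sup_{\mathbb T}|G_\varphi|$. This proves the first equivalence.

By the Dudley–Fernique theorem (van Handel, 2025, Theorem 2.1), the expected supremum of a centered Gaussian process is at most a constant times its entropy integral, and the reverse inequality holds for stationary processes. Apply the first statement on $[0,1]$ and the second on $\mathbb T$. Since $\mathbb E|G_\varphi(0)|\asymp\|\varphi\|$, the second equivalence follows. ∎

**4.8. Proof of Corollary 3.5.** *Part 1.* If $\phi=\alpha(x)+\beta t$, use the estimator $\int\alpha\,dP+\beta\widehat m$.

Otherwise, $\phi$ fails to have this form on some compact window, because representations on nested windows must agree. Work with that window and with $f_0=e^{-t}$. Let $\phi^\perp$ be the residual of $\phi$ after orthogonal projection, on the window, onto the functions $\alpha(x)+\beta t$. It is obtained by subtracting from $\phi$ its average over $t$ and a multiple of the centered variable $t$. So it is bounded and nonzero, with $\int\phi^\perp dt=0$ and $m(\phi^\perp)=0$.

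For small $c$, the function $g=c\max(n^{-1/2},(LM)^{-1/2})\,\phi^\perp$ is admissible. It is invisible by Lemma 4.1(3), with $\widetilde g=\Gamma_1$ if $n\le LM$ and $\widetilde g=\Gamma_2$ otherwise. Since $\theta(\phi^\perp)=\|\phi^\perp\|^2>0$, Lemma 4.4 gives the lower bound.

*Part 2.* Sufficiency follows from Theorem 3.3, as the first term of (3.1) then vanishes.

For necessity, take $L=2\tau$ and $M=\lambda\to\infty$, so that $LM=n$. Theorem 3.3 provides pairs $(\varphi_n,\beta_n)$ such that $\|\varphi_n\|+|\beta_n|+W(\varphi_n)$ is bounded and the first term of (3.1) tends to zero. Let $(\varphi,\beta)$ be a weak limit point. The functional $W$ is a supremum of continuous seminorms, so it is weakly lower semicontinuous, and $W(\varphi)<\infty$. The function $\phi-\varphi-\beta t$ is orthogonal to all admissible functions. On the window it therefore depends only on $x$.

*Part 3.* For $\varphi=\mathbb 1_{[0,t_0]}$, the distance in Proposition 3.4 is at most $\sqrt{2|a-a'|}$. Hence $W(\varphi)<\infty$. Now apply Proposition 3.2 and part 1. ∎

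**4.9. Proof of Theorem 3.6.** In the lower bounds we take $f_0=e^{-t}$, and $c_1$ denotes a small constant.

*Upper bound in (3.2).* Let $K$ be a Lipschitz kernel supported in $[-1,1]$, with integral one and with vanishing moments of all positive orders smaller than $s$. Put $K_h=h^{-1}K(\cdot/h)$ and, for small $h$,
$$\varphi(x,t)=\frac{K_h(t-t_0)}{f_X(x)}\prod_{i=1}^dK_h(x_i-x_{0i}).$$
Then $|\langle\varphi,f\rangle-f(t_0|x_0)|\le Ch^s$ on $\mathcal F^s$, and $\|\varphi\|^2\le Ch^{-d-1}$.

Given $(\omega,\xi)$ as in Definition 3.1, let $\Xi=\sup_{0\le a\le1}|\langle K_h(\cdot-a-t_0),\xi\rangle|$. The associated distance is at most $Ch^{-1/2}\min(1,|a-a'|/h)$. By (4.7) and Proposition 3.4, $\mathbb E\,\Xi\le C\sqrt{\log(e/h)/h}$.

The variable $\Xi$ is a $Ch^{-1/2}$-Lipschitz function of $\xi$. By Gaussian concentration and the argument of Lemma 4.1(2), every event $E$ of probability $p$ satisfies
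$$\mathbb E[\Xi\mathbb 1_E]\le p\big(\mathbb E\,\Xi+C\sqrt{\log(e/p)/h}\big).$$
Take $E=\{|x-x_0|_\infty\le h\}$, so that $p\asymp h^d$. Since $|\langle\widetilde\varphi(\omega),\xi\rangle|\le Ch^{-d}\,\Xi\mathbb 1_E$, we obtain $W(\varphi)^2\le C\log(e/h)/h$. Proposition 3.2 then bounds the risk by
$$C\Big(h^{2s}+\frac1{nh^{d+1}}+\frac{\log(e/h)}{hLM}\Big).$$
Put $h_1=c\,n^{-1/(2s+d+1)}$ and $h_2=c\,(\log(LM)/(LM))^{1/(2s+1)}$, with $c$ so small that the supports lie in $\mathcal D$. The choice $h=\max(h_1,h_2)$ gives the upper bound.

*Lower bound in (3.2).* Take smooth functions $\zeta$ and $\zeta_*$, supported in $[-\frac12,\frac12]^d$ and $[-\frac12,\frac12]$ respectively and equal to one at the origin, with $\int\zeta_*=\int t\zeta_*(t)\,dt=0$. Let
$$g(x,t)=c_1h^s\,\zeta\Big(\frac{x-x_0}h\Big)\zeta_*\Big(\frac{t-t_0}h\Big).$$
For small $c_1$, this function is admissible, $m(g)=0$, and $f_0+\eta g\in\mathcal F^s$.

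If $h=h_1$, then $\|\widetilde g\|^2\le Cc_1^2h^{2s+d+1}\le1/n$. If $h=h_2$, Lemma 4.1(3) gives $\|\widetilde g\|_{\rm sg}^2\le Cc_1^2h^{2s+1}/\log(e/h)\le1/(LM)$. In both cases $g$ is invisible, and Lemma 4.4 bounds the risk below by $ch^{2s}$.

*The lower bound (3.3).* Choose $h\le\tau_1-\tau_0$ such that $1/h$ is an integer and
$$h^{2s+d+1}\asymp\max\{1/n,\ \log(LM)/(LM)\}.$$
Split $[0,1]^d$ into $h^{-d}$ cubes of side $h$. In cube $k$, take two smooth nonnegative bumps of height one and scale $h$, with disjoint supports. Let $\zeta_k$ be their difference, with weights chosen so that $\int\zeta_k\,dP=0$. By **A5**, the weights can be taken between two positive constants.

Let $t_l$ be the centers of $\asymp1/h$ disjoint intervals of length $h$ in the window. For independent fair signs $e_{kl}$, put
$$g_{kl}(x,t)=c_1h^s\zeta_k(x)\,\zeta_*\Big(\frac{t-t_l}h\Big),\qquad f_e=f_0+\sum_{k,l}e_{kl}g_{kl}.$$
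For small $c_1$, every $f_e$ belongs to $\mathcal F^s$ and $f_e-f_0$ is admissible.

Fix $l$, and condition on the signs $e^{(l)}=(e_{kl'})_{k,\,l'\ne l}$. Let $g=\sum_ke_{kl}g_{kl}$. Apply Lemma 4.3 with $\mathcal J$ the even integers, $\kappa(a,x,b)=g(x,b-a)$ on $Q$, and $q=f_e-g$. The entry intervals of the even blocks tile the line, so $q+\sum_{j\in\mathcal J}\kappa_j=f_e$.

Since $\int\zeta_k\,dP=0$, we have $\mathbb E_\nu\kappa=0$. We may therefore take either $K_1=\kappa$ or, by Lemma 4.1, $K_2=\kappa$. This gives
$$\mathrm{KL}(\mathbb Q_{f_e}\|\mathbb Q_q)\le Cc_1^2h^{2s+1}\min\Big\{n,\frac{LM}{\log(e/h)}\Big\}\le Cc_1^2h^{-d}.$$
The function $q$ does not depend on the signs $(e_{kl})_k$, and these signs are independent. Hence
$$\sum_kI(e_{kl};U,S_L\,|\,e^{(l)})\le I\big((e_{kl})_k;U,S_L\,|\,e^{(l)}\big)\le Cc_1^2h^{-d}.$$

By Pinsker's inequality, for small $c_1$, any guesses of these $h^{-d}$ signs have average error probability at least $1/4$. Guess $e_{kl}$ by the sign of $\int_{\mathcal D}(\widehat f-f_0)g_{kl}$. By Bessel's inequality, each wrong guess contributes at least $\int g_{kl}^2\asymp h^{2s+d+1}$ to the loss. Summing over $k$ and $l$ gives a risk of at least $ch^{2s}$, which is (3.3).

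*Attainment of (3.3).* Let $n_*=\min\{n,LM/(C_2\log n)\}$, where $C_2$ is a large constant. Follow each subject who enters during $[0,L')$ with probability $n_*/n$, and forget the subject at the first integer time after age $\tau_1+1$.

Let $k=\lceil n_*^{1/(2s+d+1)}\rceil$. Let $(\ell_\gamma)$ be the orthonormal tensor Legendre polynomials on $\mathcal D$ of degree less than $k$ in each variable, extended by zero. Estimate the coefficient of $f$ on $\ell_\gamma$ by
$$\frac L{n_*L'}\sum_{i\text{ followed}}\frac{\ell_\gamma(X_i,T_i)}{f_X(X_i)},$$
which is updated at exits. This estimate is unbiased, with variance at most $C/n_*$. By Jackson's theorem, the projection of $f$ has $L^2$ error at most $Ck^{-s}$. The series estimate, truncated to $[0,C_0]$, therefore has integrated risk at most
$$C\big(k^{d+1}/n_*+k^{-2s}\big)\le Cn_*^{-2s/(2s+d+1)}.$$
The condition on $M$ gives $\log n\le C\log(LM)$, so this is the order in (3.3).

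It remains to count bits. For each followed subject, store the identifier, the entry time, $X_i$ and $1/f_X(X_i)$ to precision $n^{-C_3}$. Store the running sums to the same precision. Except on an event of probability $O(n^{2-C_3})$, no two observed identifiers agree to this precision, and rounding moves no lifetime across $\tau_0$ or $\tau_1$. The $\ell_\gamma$ and their gradients on $\mathcal D$ are bounded by a fixed power of $n$, and the loss is bounded. For large $C_3$, rounding thus adds $O(1/n)$ to the order of the risk.

The followed subjects occupy at most $C(n_*/L)\log n\le M/2$ bits on average, if $C_2$ is large enough. The running sums occupy at most $Ck^{d+1}\log n\le M/2$ bits on average, by the condition on $M$. ∎

## 5. Conclusion

When entries and exits arrive as separate records, a recursive estimator has to remember something about the subjects who are still censored. Under the assumptions of Section 3, we determined the resulting minimax risk for linear functionals of the conditional density, up to constants. The mean lifetime is exempt from this cost, by Little's law. For all other functionals, Fernique's functional measures it. A survival probability needs a bounded number of bits per subject at risk, while the whole conditional density needs order $\log n$ bits per subject.

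The lower bounds also apply under a worst-case bound on the length of the state. They apply as well in any larger model, for instance one that allows an unknown design or possible loss to follow-up. The upper bounds are proved for the expected length, with known arrival rate, design and smoothness. We have not treated exact constants, non-stationary arrivals, or ages that tend to zero or to the right endpoint of the lifetime distribution.

## References

R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory* **32**, 533–542 (1986).

N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.* **58**, 137–147 (1999).

T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225 (2024).

M. Brown. An M/G/∞ estimation problem. *Ann. Math. Statist.* **41**, 651–654 (1970).

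E. Brunel, F. Comte and C. Lacour. Adaptive estimation of the conditional density in presence of censoring. *Sankhyā* **69**, 734–763 (2007).

M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.* **312**, 3–15 (2004).

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *Ann. Statist.* **19**, 668–701 (1991).

N. G. Duffield and M. Grossglauser. Trajectory sampling for direct traffic observation. *IEEE/ACM Trans. Netw.* **9**, 280–292 (2001).

X. Fernique. Évaluations de processus gaussiens composés. In *Probability in Banach Spaces*, Lecture Notes in Math. **526**, 67–83. Springer (1976).

A. Goldenshluger. Nonparametric estimation of the service time distribution in the M/G/∞ queue. *Adv. in Appl. Probab.* **48**, 1117–1138 (2016).

U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. In *Proc. 51st ACM Symposium on Theory of Computing* (2019).

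P. Hall and P. Patil. On the efficiency of on-line density estimators. *IEEE Trans. Inform. Theory* **40**, 1504–1512 (1994).

R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588 (2025).

S. Khardani and S. Semmar. Nonparametric conditional density estimation for censored data based on a recursive kernel. *Electron. J. Stat.* **8**, 2541–2556 (2014).

R. R. Kompella, K. Levchenko, A. C. Snoeren and G. Varghese. Every microsecond counts: tracking fine-grain latencies with a lossy difference aggregator. In *Proc. ACM SIGCOMM* (2009).

J. D. C. Little. A proof for the queuing formula: L = λW. *Oper. Res.* **9**, 383–387 (1961).

J. Liu. A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211 (2021).

J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682 (2025).

A. Mokkadem, M. Pelletier and Y. Slaoui. The stochastic approximation method for the estimation of a multivariate probability density. *J. Statist. Plann. Inference* **139**, 2459–2478 (2009).

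E. Musta and V. Patilea. Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477 (2026).

Y. Slaoui and S. Khardani. Adaptive recursive kernel conditional density estimators under censoring data. *ALEA Lat. Am. J. Probab. Math. Stat.* **17** (1), doi:10.30757/ALEA.v17-16 (2020).

M. Talagrand. Regularity of Gaussian processes. *Acta Math.* **159**, 99–149 (1987).

C. Wolverton and T. J. Wagner. Asymptotically optimal discriminant functions for pattern classification. *IEEE Trans. Inform. Theory* **15**, 258–265 (1969).
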